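# Boundary Control of Coupled Linear Parabolic PIDEs with Nonsingular Convection: Time and Cost Independent of the Diffusion Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linear systems of parabolic partial integro-differential equations (PIDEs) of Volterra type on an interval are controlled from one boundary. The state consists of blocks, each with its own diffusion scale in $(0,1]$. The leading convection matrix is block diagonal, symmetric, Lipschitz and nonsingular, and the boundary conditions are strictly dissipative for small diffusion. First-order couplings between blocks scale with the square root of the diffusion. The reaction, local and integral couplings are arbitrary bounded functions of space, so the plant may be unstable. It is proved that, with one input per component, the system is null controllable in a time and at a cost that are bounded independently of the diffusion scales. These may tend to zero at unrelated rates. For $C^1$ convection and continuous reaction, nonsingular convection is also necessary. Every decay rate can be assigned by static state feedback with overshoot and control energy bounded independently of the scales. For a given rate, blocks that are convected towards the actuated boundary need no input once their diffusion is small enough.

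**Index Terms**—Distributed-parameter systems, coupled PIDEs, boundary control, vanishing diffusion, uniform controllability.

## I. Introduction

The backstepping method provides systematic boundary controllers for distributed-parameter systems (see [20] for a survey). After scalar parabolic PIDEs had been treated in [19], coupled parabolic systems were stabilized in [1] for constant coefficients and in [21] for spatially-varying coefficients. Deutscher and Kerschbaum [7] solved the problem for coupled PIDEs of Volterra type with distinct diffusion coefficients, diagonal convection and mixed boundary conditions (BCs). They left convective coupling and coupling at the unactuated boundary for future work. A parallel theory exists for coupled transport equations (see [14], [15]).

The applications named in [7] are tubular and fixed-bed reactors. In such processes convection often dominates, and the diffusion coefficients of different components may differ by orders of magnitude. The available designs give no uniform information in this regime. For example, [7] removes the convection by a Hopf-Cole transformation, whose condition number grows exponentially with the ratio of convection to diffusion. This raises the question whether small and widely different diffusion coefficients make the plant itself hard to control.

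For a single equation, this is the problem of *uniform controllability* posed by Coron and Guerrero [6]. Bounds on the control cost that are uniform in the diffusion hold for large times (see [6], [9], [11], [13], [18]), and the optimal times for constant coefficients were recently found in [16]. A Stokes problem with a transport term is studied in [2]. The standard argument in [6], [13] lets the flow carry the state out of the domain. This leaves an exponentially small remainder, which is then removed by an exponentially expensive control. The argument fails for coupled systems, because counter-convecting components, reflections and integral terms can sustain unstable modes however small the diffusion is.

A second difficulty appears if only some diffusion coefficients are small. The formal limit is then a parabolic-transport system. A general controllability theory for such systems is given in [3] for constant coefficients on the torus. No uniform result in a fixed time seems to be available for plants with general couplings, even with a single small parameter.

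This paper proves such a result for any number of independent diffusion scales. The diffusion and the leading convection are block diagonal, the latter is symmetric, and the BCs satisfy a dissipativity condition. The precise assumptions are A1–A5 in Section II. The results are as follows.

1. If the convection matrix is nonsingular and all components are actuated, then the plant is null controllable in a fixed time at a cost bounded independently of all diffusion scales. The time is also independent of the size of the in-domain couplings (Theorem 1).
2. If the convection matrix is singular at one point, then the cost is unbounded for every time. This holds for $C^1$ convection and continuous reaction, regardless of the values of the couplings (Theorem 2).
3. For nonsingular convection, every decay rate is attained by a static state feedback with uniform overshoot and control energy. Blocks that leave the domain at the actuated boundary need no input if their diffusion is small relative to the inverse of the rate (Theorem 3).

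The class includes convective coupling and coupled BCs at the unactuated boundary. The diffusion matrices need only be bounded, measurable and uniformly positive. The feedback comes from optimal control, and no backstepping transformation is constructed.

The proof uses no eigenvalue asymptotics. It rests on two estimates that are uniform in the scales. The first is a weighted resolvent estimate. Its weight is chosen such that each block is dominated by convection, by diffusion or by high-frequency damping. The second bounds the density of the eigenvalues. They are combined by contour integration. Several ingredients are classical. Monotone weights absorb Volterra terms as in [5], Blaschke products enter as in the moment method [10], and close eigenvalues are treated in groups as in [4]. Resolvent conditions for parabolic control were studied in [8].

Section II introduces the system class. Section III states the controllability results and reduces Theorem 1 to an observability inequality, which is proved in Section IV. The state feedback follows in Section V, and Section VI discusses an unstable counter-current process.

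## II. Problem Formulation

Let the state $x(z,t)\in\mathbb R^n$ consist of the blocks $x_k(z,t)\in\mathbb R^{n_k}$, $k=1,\dots,N$. The *diffusion scales* $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)\in(0,1]^N$ define the matrix $E=\operatorname{diag}(\varepsilon_1I_{n_1},\dots,\varepsilon_NI_{n_N})$. The plant is

$$
\begin{aligned}
\partial_tx={}&\partial_zJ[x]+\big(\Phi(z)+\Psi_1(z)E^{1/2}\big)\partial_zx+A(z)x\\
&+A_0(z)x(0,t)+\int_0^zF(z,\zeta)x(\zeta,t)\,\mathrm d\zeta
\end{aligned}\tag{1a}
$$

$$(I-\Pi)x(0,t)=0,\qquad \Pi\big(J[x](0,t)-Q_0x(0,t)\big)=0\tag{1b}$$

$$J[x](1,t)+Q_1x(1,t)=\Gamma u(t)\tag{1c}$$

for $z\in(0,1)$ and $t>0$, with the *diffusive flux*

$$J[x]=E\Lambda(z)\partial_zx+E^{1/2}\Psi_2(z)x.\tag{2}$$

The input is $u(t)\in\mathbb R^n$, and the initial state is $x_0\in(L_2(0,1))^n$.

All matrices are real. The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, and a prime denotes the derivative with respect to $z$. The assumptions involve two constants $\kappa,b\ge1$.

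- **A1 (Diffusion).** $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_N)$ is measurable with $|\Lambda(z)|\le\kappa$ and $v^\top\Lambda(z)v\ge|v|^2/\kappa$ for all $v\in\mathbb R^n$.
- **A2 (Convection and couplings).** $\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_N)$ is symmetric and Lipschitz with $|\Phi|\le\kappa$ and $|\Phi'|\le b$. The full matrices $\Psi_1,\Psi_2,A,A_0,F$ are measurable and bounded by $b$.
- **A3 (Boundaries).** $\Pi=\operatorname{diag}(\Pi_1,\dots,\Pi_N)$ is an orthogonal projection. The full matrices $Q_0,Q_1$ are bounded by $\kappa$ and satisfy
$$v^\top\big(Q_0+\tfrac12\Phi(0)\big)v\ge\tfrac1\kappa|v|^2-b|E^{1/2}v|^2,\qquad v=\Pi v,$$
$$v^\top\big(Q_1-\tfrac12\Phi(1)\big)v\ge\tfrac1\kappa|v|^2-b|E^{1/2}v|^2,\qquad v\in\mathbb R^n.$$
- **A4 (Nonsingular convection).** $|\Phi^{-1}(z)|\le\kappa$ for $z\in[0,1]$.
- **A5 (Actuation).** $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_N)$ with $\Gamma_k=I$ or $\Gamma_k=0$. In the second case the block is called *unactuated*. Then $\Phi_k(z)$ is negative definite, and the $k$-th block row of $Q_1$ vanishes.

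Thus an unactuated block is convected towards $z=1$ and has a homogeneous outlet condition there. Let $\bar\varepsilon$ be the largest scale $\varepsilon_k$ of an unactuated block. For *full actuation* $\Gamma=I$, set $\bar\varepsilon=0$ and $\mathrm e^{-1/\bar\varepsilon}=0$.

*Remark 1:* Write $\Phi=\Phi_+-\Phi_-$ with the positive and negative parts of $\Phi$. The Danckwerts BCs of reactor theory are $\Pi=I$, $Q_0=\Phi_-(0)$ and $Q_1=\Phi_+(1)$. Under A4 they satisfy A3 after doubling $\kappa$. Dirichlet BCs correspond to $\Pi_k=0$. The eigenvalues of $\Phi_k$ may have both signs and may cross. The matrix $\Lambda_k$ need not be symmetric or commute with $\Phi_k$. ◁

*Remark 2:* A block with $\varepsilon_k=1$ may have any bounded convection, since one can take $\Phi_k=I$ and put the difference into $\Psi_1$. In particular, the PIDEs and the unactuated BCs of [7] are obtained for $N=1$ and $\varepsilon_1=1$. ◁

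The *control cost* $c(T,\varepsilon)\in[0,\infty]$ is the smallest constant such that every $x_0$ can be steered to $x(T)=0$ with $\|u\|_{L_2(0,T)}\le c(T,\varepsilon)\|x_0\|_{L_2}$. The problem is to bound this cost independently of $\varepsilon$, and to find a stabilizing state feedback with closed-loop bounds independent of $\varepsilon$.

## III. Uniform Controllability

From now on, $C$ denotes positive constants that depend only on $n$ and $\kappa$ and may change from line to line. Numbered constants have the same dependence but are fixed. Functions are allowed to be complex valued, and $v^*$ is the conjugate transpose of a vector $v$.

### A. Energy Estimate and Main Results

Let $H=(L_2(0,1))^n$ with $\langle f,g\rangle=\int_0^1g^*f\,\mathrm dz$ and norm $\|\cdot\|$. Set $\mu_0=(24\kappa b)^2$, and equip $V=\{h\in(H^1(0,1))^n : h(0)=\Pi h(0)\}$ with the Hilbert norm

$$\|h\|_V^2=\mu_0\|h\|^2+\|E^{1/2}h'\|^2+|h(0)|^2+|h(1)|^2.\tag{3}$$

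Solutions of (1) are defined by $\frac{\mathrm d}{\mathrm dt}\langle x,h\rangle+a(x,h)=h(1)^*\Gamma u$ for all $h\in V$. Here

$$a(x,h)=\langle E\Lambda x',h'\rangle-\langle\Phi x',h\rangle+h(0)^*Q_0x(0)+h(1)^*Q_1x(1)+a_1(x,h),\tag{4}$$

$$a_1(x,h)=\langle\Psi_2x,E^{1/2}h'\rangle-\langle\Psi_1E^{1/2}x'+Ax+A_0x(0)+\mathcal Fx,h\rangle,\tag{5}$$

and $\mathcal F$ is the integral operator in (1a). The symmetry of $\Phi$ gives

$$2\operatorname{Re}\langle\Phi h',h\rangle=[h^*\Phi h]_0^1-\langle\Phi'h,h\rangle.\tag{6}$$

Moreover, $|a_1(x,h)|\le5b\mu_0^{-1/2}\|x\|_V\|h\|_V$ and

$$|E^{1/2}h(z)|^2\le\|h\|^2+2\|h\|\,\|E^{1/2}h'\|\le3\mu_0^{-1/2}\|h\|_V^2.$$

With A1–A3 this yields $\operatorname{Re}a(h,h)+\mu_0\|h\|^2\ge(\kappa^{-1}-12b\mu_0^{-1/2})\|h\|_V^2$. Hence

$$\tfrac1{2\kappa}\|h\|_V^2\le\operatorname{Re}a(h,h)+\mu_0\|h\|^2\le C\|h\|_V^2,\tag{7a}$$

$$|a(x,h)+\langle\Phi x',h\rangle|\le C\|x\|_V\|h\|_V.\tag{7b}$$

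For fixed $\varepsilon$, the form $a$ is bounded on $V$. By the standard theory of coercive forms, the operator $\mathcal A$ given by $\langle\mathcal Ax,h\rangle=-a(x,h)$ generates an analytic semigroup and has a compact resolvent. For square integrable $u$, the plant has a unique solution in $C([0,T];H)\cap L_2(0,T;V)$. It satisfies

$$\tfrac{\mathrm d}{\mathrm dt}\|x\|^2+\tfrac1{2\kappa}\|x\|_V^2\le2\mu_0\|x\|^2+2\kappa|u|^2.\tag{8}$$

The following theorem is the main result.

**Theorem 1 (Uniform controllability).** *There are $T>0$ and $C_0>0$, depending only on $n$ and $\kappa$, such that the following holds with $M=\mathrm e^{C_0b^2}$. For every $\varepsilon\in(0,1]^N$, every plant (1) satisfying A1–A5 and every $x_0\in H$, there is an input $u$ with*

$$\|u\|_{L_2(0,T)}+\max_{0\le t\le T}\|x(t)\|+\|x\|_{L_2(0,T;V)}\le M\|x_0\|,\tag{9a}$$

$$\|x(T)\|\le M\mathrm e^{-1/\bar\varepsilon}\|x_0\|.\tag{9b}$$

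*In particular, full actuation gives $x(T)=0$ and $c(T,\varepsilon)\le M$.*

*Remark 3:* By (3), (9a) and (1c), both $x(1,\cdot)$ and $J[x](1,\cdot)$ are uniformly bounded in $L_2(0,T)$. For full actuation, the same trajectory therefore also has uniformly bounded Dirichlet or flux inputs. It follows from the scalar case [6] that $T$ cannot be arbitrarily small. ◁

The next theorem shows that A4 cannot be omitted. It is proved in the appendix.

**Theorem 2 (Necessity of nonsingular convection).** *Let $\Gamma=I$, and let fixed coefficients satisfy A1–A3 for all $\varepsilon\in(0,1]^N$. Assume that $\Phi$ is continuously differentiable, that $A$ is continuous, and that $\det\Phi(z_0)=0$ for some $z_0\in[0,1]$. Then $c(T,\varepsilon)\to\infty$ as $\max_k\varepsilon_k\to0$, for every $T>0$.*

For fully actuated plants with this regularity and A1–A3, the cost is thus uniformly bounded for some time if and only if $\Phi$ is nonsingular on $[0,1]$.

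### B. Reduction to an Observability Inequality

Introduce the *shifted adjoint system*

$$\mathcal G=\mathcal A^*-2\mu_0I,\qquad\varphi(t)=\mathrm e^{t\mathcal G}\varphi_0,\qquad y(t)=\Gamma\varphi(1,t).\tag{10}$$

By (7a), the eigenvalues $\nu$ of $\mathcal G$ satisfy $\operatorname{Re}\nu\le-\mu_0$, and $\frac{\mathrm d}{\mathrm dt}\|\varphi\|^2\le-\kappa^{-1}\|\varphi\|_V^2$. So $\|\varphi(t)\|$ is nonincreasing, and

$$\int_t^\infty\big(\|\varphi(\tau)\|^2+|y(\tau)|^2\big)\,\mathrm d\tau\le\kappa\|\varphi(t)\|^2.\tag{11}$$

Section IV shows that there is a $T$, depending only on $n$ and $\kappa$, for which the *observability inequality*

$$\|\varphi(T)\|\le\|y\|_{L_2(0,T)}+\mathrm e^{-1/\bar\varepsilon}\|\varphi_0\|,\qquad\varphi_0\in H,\tag{12}$$

holds. This implies Theorem 1 by duality. Indeed, solutions of (1) satisfy

$$\langle x(T),\varphi_0\rangle=\mathrm e^{2\mu_0T}\langle x_0,\varphi(T)\rangle+\int_0^T\mathrm e^{2\mu_0t}y(t)^*u(T-t)\,\mathrm dt.$$

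By (12) and the Hahn-Banach theorem, there are $v\in(L_2(0,T))^n$ and $\xi\in H$, both of norm at most $\|x_0\|$, such that

$$\langle x_0,\varphi(T)\rangle=\int_0^Ty^*v\,\mathrm dt+\mathrm e^{-1/\bar\varepsilon}\langle\xi,\varphi_0\rangle\qquad\text{for all }\varphi_0\in H.$$

The input $u(t)=-\mathrm e^{2\mu_0t}v(T-t)$ then gives $x(T)=\mathrm e^{2\mu_0T}\mathrm e^{-1/\bar\varepsilon}\xi$. This is (9b), and (9a) follows from (8). For real $x_0$, the real part of $u$ is used.

## IV. Proof of the Observability Inequality

### A. Component Form of the Adjoint Equations

Let $\varphi\in D(\mathcal A^*)$, $\omega\in\mathbb R$ and $h=(\mathrm i\omega-\mathcal A^*)\varphi$. Define

$$
\begin{aligned}
g&=\Psi_1^\top\varphi,\qquad p=\Phi\varphi-E\Lambda^\top\varphi'+E^{1/2}g,\\
f&=h+A^\top\varphi+\mathcal F^*\varphi-\Psi_2^\top E^{1/2}\varphi',
\end{aligned}\tag{13}
$$

where $(\mathcal F^*\varphi)(\zeta)=\int_\zeta^1F(z,\zeta)^\top\varphi(z)\,\mathrm dz$. Integration by parts in $a(\cdot,\varphi)=-\langle\cdot,\mathcal A^*\varphi\rangle$ shows that $p\in(H^1(0,1))^n$ and that the blocks satisfy

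$$p_k'=-\mathrm i\omega\varphi_k+f_k,\qquad p_k=\Phi_k\varphi_k-\varepsilon_k\Lambda_k^\top\varphi_k'+\sqrt{\varepsilon_k}\,g_k.\tag{14}$$

Since $Q_1=\Gamma Q_1$ by A5, the BCs are

$$\varphi(0)=\Pi\varphi(0),\quad \Pi p(0)=\Pi\Big(\int_0^1A_0^\top\varphi\,\mathrm dz-Q_0^\top\varphi(0)\Big),\quad p(1)=Q_1^\top\Gamma\varphi(1).\tag{15}$$

### B. Weighted Estimate for a Single Block

In this subsection one block is fixed, and its index $k$ is dropped everywhere. For the weight $w(z)=\mathrm e^{\gamma z}$, define

$$\alpha=\varepsilon\gamma,\qquad\beta=\frac{\varepsilon\omega^2}{\gamma(1+\alpha)^3}.\tag{16}$$

The number $\alpha$ compares diffusion with convection on the length $1/\gamma$. The number $\beta$ compares the spatial damping at the frequency $\omega$ with the growth of the weight. The quantities to be estimated are $X=\|w\varphi\|$ and $Y=\sqrt\varepsilon\,\|w\varphi'\|$. The data are measured by

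$$S=\gamma^{-1}\|wf\|^2+\|wg\|^2+|\varphi(0)|^2+|\varphi(0)^*p(0)|+\gamma\mathrm e^{2\gamma}\big(|\Gamma\varphi(1)|^2+|p(1)|^2\big).$$

**Lemma 1 (Block estimate).** *There is a $q\ge2$, depending only on $\kappa$, with the following property. Let $\gamma\ge\mu_0$, and let neither $\alpha$ nor $\beta$ lie in $(1/q,q)$. For an unactuated block, assume also $\alpha\le1/q$. Then all $H^1$-solutions $(\varphi,p)$ of (14) satisfy*

$$\gamma X^2+Y^2\le CS.\tag{17}$$

*Proof:* The constants $C$ in this proof depend on $\kappa$ but not on $q$. Put $r=\Phi\varphi-p=\varepsilon\Lambda^\top\varphi'-\sqrt\varepsilon\,g$. By A1,

$$\|wr\|\le\sqrt\varepsilon\,(\kappa Y+\sqrt S),\qquad\operatorname{Re}\langle wr,w\varphi'\rangle\ge\tfrac1{2\kappa}Y^2-\kappa S.\tag{18}$$

Integrating $(w^2\varphi^*p)'$ gives

$$[w^2\varphi^*p]_0^1=2\gamma\langle wp,w\varphi\rangle+\langle wp,w\varphi'\rangle-\mathrm i\omega X^2+\langle wf,w\varphi\rangle.\tag{19}$$

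Insert $p=\Phi\varphi-r$ on the right, take the real part and integrate $\operatorname{Re}\langle w\Phi\varphi,w\varphi'\rangle$ by parts. The result is

$$
\begin{aligned}
\operatorname{Re}\langle wr,w\varphi'\rangle={}&\gamma\langle w\Phi\varphi,w\varphi\rangle+\big[w^2\big(\tfrac12\varphi^*\Phi\varphi-\operatorname{Re}\varphi^*p\big)\big]_0^1\\
&+\operatorname{Re}\big\langle w\big(f-\tfrac12\Phi'\varphi-2\gamma r\big),w\varphi\big\rangle.
\end{aligned}
$$

The boundary term is at most $CS$. For an unactuated block this uses $\Phi\le-\kappa^{-1}I$, which gives $\frac12\varphi^*\Phi\varphi-\operatorname{Re}\varphi^*p\le\frac\kappa2|p|^2$ at $z=1$. By (18), $\gamma\ge2\kappa b$ and Young's inequality, the last term is at most $\frac1{4\kappa}Y^2+(\frac1{2\kappa}+C\alpha)\gamma X^2+CS$. Therefore

$$\tfrac1{4\kappa}Y^2\le\gamma\langle w\Phi\varphi,w\varphi\rangle+\big(\tfrac1{2\kappa}+C\alpha\big)\gamma X^2+CS.\tag{20}$$

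For an unactuated block, the first term on the right is at most $-\gamma X^2/\kappa$. Since $\alpha\le1/q$, (17) follows for large $q$.

Now let the block be actuated. Set $Z^2=\gamma(1+\alpha)X^2$ and $\Sigma=Z^2+S$. Then (18) and (20) give

$$Y^2\le C\Sigma,\qquad\|wr\|^2\le C\varepsilon\Sigma.\tag{21}$$

It suffices to show

$$Z^2\le CS+Cq^{-1/2}\Sigma,\tag{22}$$

because then $\Sigma\le CS$ for large $q$. Two of the three cases below use the identity

$$2\gamma\|wv\|^2+|v(0)|^2=\mathrm e^{2\gamma}|v(1)|^2-2\operatorname{Re}\langle wv',wv\rangle,\qquad v\in H^1.\tag{23}$$

*1) Dominant damping, $\beta\ge q$:* The imaginary part of (19), together with (21), yields

$$
\begin{aligned}
|\omega|X^2&\le CS+2\gamma\|wr\|X+(\kappa X+\|wr\|)\frac{Y}{\sqrt\varepsilon}+\sqrt{\gamma S}\,X\\
&\le C\Sigma\Big(1+\frac1{\sqrt{\alpha(1+\alpha)}}\Big)\le C\Sigma\sqrt{\frac{1+\alpha}{\alpha}}.
\end{aligned}
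$$

By (16), the left side equals $\sqrt\beta\,Z^2\sqrt{(1+\alpha)/\alpha}$. This proves (22).

*2) Dominant convection, $\beta\le1/q$ and $\alpha\le1/q$:* Here $\varepsilon\omega^2\le8\gamma/q$. As $\varphi^*\Phi\varphi$ is real, $|\operatorname{Re}\langle\mathrm i\omega w\varphi,wp\rangle|\le|\omega|X\|wr\|$. Thus (23) with $v=p$ gives

$$\gamma\|wp\|^2\le CS+2|\omega|X\|wr\|\le CS+Cq^{-1/2}\Sigma.$$

Moreover, $\gamma\|wr\|^2\le C\alpha\Sigma\le C\Sigma/q$. Since $\varphi=\Phi^{-1}(p+r)$ and $Z^2\le2\gamma X^2$, (22) follows from A4.

*3) Dominant diffusion, $\beta\le1/q$ and $\alpha\ge q$:* Here $\omega^2\le8\alpha^2\gamma^2/q$. From (23),

$$\gamma^2\|wv\|^2\le\gamma\mathrm e^{2\gamma}|v(1)|^2+\|wv'\|^2.$$

For $v=\varphi$ and for $v=p$ this gives

$$Z^2\le2\varepsilon\gamma^2X^2\le2(S+Y^2),\qquad\gamma\|wp\|^2\le CS+C\alpha Z^2/q.$$

Solving the second equation in (14) for $\varphi'$ now yields

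$$Y^2\le C\alpha^{-1}\big(\gamma X^2+\gamma\|wp\|^2\big)+CS\le CS+CZ^2/q.$$

Hence (22) holds in this case too. ∎

### C. Local Left Inverses for the Coupled System

Different blocks may fall into different cases of Lemma 1. The couplings can still be absorbed, provided that all blocks use the same weight.

**Lemma 2 (Left inverses on discs).** *There is a constant $C_2$ with the following property. Let $\omega\in\mathbb R$ and $\varrho\ge\mu_0$ with $C_2\varrho\bar\varepsilon\le1$. On the disc $|s-\mathrm i\omega|<\varrho$ there are analytic families of bounded operators $P(s):H\to H$ and $W(s):\mathbb C^n\to H$ such that*

$$\varphi=P(s)(s-\mathcal A^*)\varphi+W(s)\Gamma\varphi(1),\qquad\varphi\in D(\mathcal A^*),\tag{24}$$

*and $\|W(s)\|\le\mathrm e^{C_2\varrho}$.*

*Proof:* Suppose first that $\gamma$ satisfies the conditions of Lemma 1 for all blocks. Let $X=\|w\varphi\|$ and $Y=\|wE^{1/2}\varphi'\|$ now refer to the whole state. As $w$ is increasing, $\|w\mathcal F^*\varphi\|\le bX$. So (13) gives

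$$\|wf\|\le\|wh\|+2bX+bY,\qquad\|wg\|\le bX.$$

From (7a) and $w\ge1$ one obtains $|\varphi(0)|^2\le2\kappa(\|wh\|X+\mu_0X^2)$. Since $\Pi$ is block diagonal, (15) implies

$$\sum_k|\varphi_k(0)^*p_k(0)|\le|\varphi(0)|\big(\kappa|\varphi(0)|+bX\big),\qquad|p(1)|\le\kappa|\Gamma\varphi(1)|.$$

Summing (17) over the blocks therefore leads to

$$\gamma X^2+Y^2\le C\Big(\frac{\|wh\|^2}{\gamma}+\|wh\|X+\frac{\mu_0}{\gamma}(\gamma X^2+Y^2)+\gamma\mathrm e^{2\gamma}|\Gamma\varphi(1)|^2\Big).$$

Hence there is a $C_1\ge1$ such that, if also $\gamma\ge C_1\mu_0$,

$$\|w\varphi\|^2\le C_1^2\big(\gamma^{-2}\|w(\mathrm i\omega-\mathcal A^*)\varphi\|^2+\mathrm e^{2\gamma}|\Gamma\varphi(1)|^2\big).\tag{25}$$

To find a suitable $\gamma$, consider the $2N+1$ candidates $2C_1\varrho q^{2j}$, $j=0,\dots,2N$. From one candidate to the next, each $\alpha_k$ grows by the factor $q^2$. Each $\beta_k$ is zero or decreases by at least this factor. So each of these $2N$ numbers lies in $(1/q,q)$ for at most one candidate, and one candidate $\gamma$ remains. Set $C_2=2C_1q^{4n+1}$. Then $\gamma\le C_2\varrho/q$, so $\alpha_k\le1/q$ for the unactuated blocks. Thus (25) holds for this $\gamma$.

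Equip $H$ with the norm $\|w\,\cdot\|$. By (25), the map $\varphi\mapsto(\gamma^{-1}(\mathrm i\omega-\mathcal A^*)\varphi,\ \mathrm e^\gamma\Gamma\varphi(1))$ has an inverse of norm at most $C_1$ on its range. Extend it by continuity, and by zero on the orthogonal complement of the range. This gives

$$\varphi=P_0(\mathrm i\omega-\mathcal A^*)\varphi+W_0\Gamma\varphi(1)$$

with $\|P_0\|\le C_1/\gamma\le1/(2\varrho)$ and $\|W_0\|\le C_1\mathrm e^\gamma$ in the weighted norm. The operators

$$P(s)=\big(I+(s-\mathrm i\omega)P_0\big)^{-1}P_0,\qquad W(s)=\big(I+(s-\mathrm i\omega)P_0\big)^{-1}W_0$$

are analytic on the disc and satisfy (24). Since $w\ge1$, the norm of $W(s)$ as a map into the unweighted space is at most $2C_1\mathrm e^\gamma\le\mathrm e^{2\gamma}\le\mathrm e^{C_2\varrho}$. ∎

### D. Density of the Eigenvalues

In what follows, eigenvalues are repeated according to their algebraic multiplicity.

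**Lemma 3 (Eigenvalue density).** *The generalized eigenvectors of $\mathcal G$ span a dense subspace of $H$. The eigenvalues $\nu$ of $\mathcal G$ satisfy*

$$\sum_\nu\frac{|\operatorname{Re}\nu|}{|\mathrm i\omega-\nu|^2}\le C,\qquad\omega\in\mathbb R.\tag{26}$$

*Proof:* Let $V'$ be the antidual of $V$. The operator $\mathcal G^{-1}$ factors as $H\to V'\to V\to H$. For fixed $\varepsilon$ both embeddings are Hilbert-Schmidt, so $\mathcal G^{-1}$ is of trace class. It is injective and has a nonpositive real part. By Lidskii's theorem [12, Ch. V, §2], the root vectors of a trace class operator with a semidefinite real part are complete. This proves the first claim.

For (26), put $a_\omega(x,h)=a(x,h)+(2\mu_0-\mathrm i\omega)\langle x,h\rangle$. For $v\in V$, let $x=Lv\in V$ be the solution of

$$a_\omega(x,h)=\langle v,h\rangle_V,\qquad h\in V.\tag{27}$$

By (7a) and the Lax-Milgram lemma, it exists and satisfies $\|x\|_V\le2\kappa\|v\|_V$. The main step is the pointwise bound

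$$\max_{z\in[0,1]}|(Lv)(z)|\le C\|v\|_V.\tag{28}$$

To prove it, let $\|v\|_V=1$. Fix a block $k$ and an interval $\mathcal I\subset[0,1]$ of length $\varepsilon_k$, and put $m^2=\varepsilon_k^{-1}\int_{\mathcal I}|x_k|^2\,\mathrm dz$. Let $\chi$ be the continuous function that rises linearly from $0$ to $1$ on $\mathcal I$ and is constant on either side. Choose $h_k=\chi\Phi_k^{-1}x_k$, and let the other blocks of $h$ vanish.

Then $h(0)=0$, so $h\in V$. Since $b\le\sqrt{\mu_0}$, one has $\|h\|_V\le C(1+m)$. The number $\langle x,h\rangle$ is real with $\mu_0|\langle x,h\rangle|\le C$, so $\omega$ drops out of the real part of (27). Furthermore,

$$-\operatorname{Re}\langle\Phi x',h\rangle=-\tfrac12\int_0^1\chi\,(|x_k|^2)'\,\mathrm dz=\tfrac12m^2-\tfrac12|x_k(1)|^2.$$

The real part of (27) and (7b) thus give $m^2\le C(1+m)$, that is, $m\le C$. Finally, $\max_{\mathcal I}|x_k|\le m+\sqrt{\varepsilon_k}\,\|x_k'\|\le C$. As $k$ and $\mathcal I$ are arbitrary, (28) follows.

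Let $(v_l)$ be an orthonormal basis of $V$. By (28), each component of $(Lv)(z)$ is a functional of norm at most $C$ on $V$. Hence $\sum_l|(Lv_l)(z)|^2\le C$ for all $z$, and so $\sum_l\|Lv_l\|^2\le C$.

Take finitely many generalized eigenspaces of $\mathcal G$. Their sum has an orthonormal basis $(e_j)$ in which $\mathcal G$ is triangular, with diagonal entries $\nu_j$. For $\varphi_j=(\mathrm i\omega-\mathcal G)^{-1}e_j$ one has $a_\omega(x,\varphi_j)=\langle x,e_j\rangle$ for all $x\in V$. In particular, $\langle v_l,\varphi_j\rangle_V=\langle Lv_l,e_j\rangle$. With (7a), Parseval's identity and Bessel's inequality,

$$\sum_j\operatorname{Re}\frac1{\mathrm i\omega-\nu_j}=\sum_j\operatorname{Re}a_\omega(\varphi_j,\varphi_j)\le C\sum_{j,l}|\langle Lv_l,e_j\rangle|^2\le C\sum_l\|Lv_l\|^2\le C.$$

This is (26) for an arbitrary finite part of the spectrum. ∎

### E. Decomposition of the Adjoint Trajectory

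Both sides of (12) are continuous in $\varphi_0$ by (11). By Lemma 3, one may therefore assume that $\varphi_0$ lies in the sum of finitely many generalized eigenspaces. From now on, $\nu$ runs through the corresponding eigenvalues.

The Laplace transforms $\hat\varphi(s)=(s-\mathcal G)^{-1}\varphi_0$ and $\hat y(s)$ are then strictly proper rational functions. Their poles are cancelled by the *Blaschke product*

$$\Theta(s)=\prod_\nu\frac{s-\nu}{s+\bar\nu},$$

which has modulus one on the imaginary axis. So $\Theta\hat y$ and $\Theta\hat\varphi$ belong to the Hardy space of the left half-plane. For every $\sigma\le0$, Plancherel's theorem and (11) give

$$
\begin{aligned}
\int_{\mathbb R}|(\Theta\hat y)(\sigma+\mathrm i\omega)|^2\,\mathrm d\omega&\le2\pi\|y\|_{L_2(0,\infty)}^2,\\
\int_{\mathbb R}\|(\Theta\hat\varphi)(\sigma+\mathrm i\omega)\|^2\,\mathrm d\omega&\le2\pi\kappa\|\varphi_0\|^2.
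\end{aligned}\tag{29}
$$

*1) Selection of the contours:* For $j\in\mathbb N_0$ and $l\in\mathbb Z$, define

$$R_j=(3/2)^j\mu_0,\qquad\omega_{jl}=lR_j/2,\qquad s_{jl}=-R_j+\mathrm i\omega_{jl}.$$

Let $D_{jl}(\delta)$ be the open axis-parallel square with centre $s_{jl}$ and half side $\delta$. Write $R=R_j$ when $j$ is fixed. It is claimed that there is a $\delta_{jl}\in(R/4,R/2)$ with

$$|\Theta(s)|\ge\mathrm e^{-CR},\qquad s\in\partial D_{jl}(\delta_{jl}).\tag{30}$$

Let $d$ be the distance of $\nu$ from $s_{jl}$ in the maximum norm of $\mathbb R^2$. For $\delta\in(R/4,R/2)$ and $s\in\partial D_{jl}(\delta)$,

$$\ln\Big|\frac{s+\bar\nu}{s-\nu}\Big|=\frac12\ln\Big(1+\frac{4\operatorname{Re}s\operatorname{Re}\nu}{|s-\nu|^2}\Big)\le\frac12\ln\Big(1+\frac{6R|\operatorname{Re}\nu|}{(\delta-d)^2}\Big).\tag{31}$$

The mean of the right side over $\delta\in(R/4,R/2)$ is at most $CR|\operatorname{Re}\nu|/|\mathrm i\omega_{jl}-\nu|^2$. This is checked in two cases.

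- If $d\ge3R/4$, then $d-\delta\ge d/3$ and $|\mathrm i\omega_{jl}-\nu|\le3d$. The bound follows from $\ln(1+t)\le t$.
- If $d<3R/4$, then $R/4\le|\operatorname{Re}\nu|\le|\mathrm i\omega_{jl}-\nu|\le3R$. The mean is bounded by an absolute constant, since the logarithm is locally integrable. This again gives the bound.

By (26), the sum over $\nu$ of the right sides of (31) has a mean of at most $CR$. Any $\delta_{jl}$ at which this sum does not exceed its mean satisfies (30).

The squares $D_{jl}(\delta_{jl})$ cover the half-plane $\operatorname{Re}s\le-\mu_0$, and no $\nu$ lies on their boundaries. List the finitely many squares that contain some $\nu$. From each of them remove the closures of its predecessors in the list. This gives disjoint polygonal cells $\Omega_{jl}$, and every $\nu$ lies in exactly one cell.

The real parts in a square of level $j$ lie in $[-3R_j/2,-R_j/2]$. So its closure meets a bounded number of other closed squares, and their levels $j'$ satisfy $R_j/3\le R_{j'}\le3R_j$. Consequently, $\partial\Omega_{jl}$ has a length of at most $CR_j$, and $|\Theta|\ge\mathrm e^{-CR_j}$ holds on it.

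By the residue theorem,

$$\varphi(t)=\sum_{j,l}\varphi_{jl}(t),\qquad\varphi_{jl}(t)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega_{jl}}\mathrm e^{st}\hat\varphi(s)\,\mathrm ds,\tag{32}$$

where $\varphi_{jl}=0$ for squares that are not in the list. Each $\varphi_{jl}$ is a trajectory of (10), because it is a spectral projection of $\varphi$.

*2) Estimate for one cell:* Call the level $j$ *observed* if $4C_2R_j\bar\varepsilon\le1$. For full actuation, all levels are observed.

For an observed level, apply Lemma 2 with $\omega=\omega_{jl}$ and $\varrho=4R$. All $s$ in the closure of $D_{jl}(R/2)$ satisfy $|s+2\mu_0-\mathrm i\omega_{jl}|<4R$. Since $(s+2\mu_0-\mathcal A^*)\hat\varphi(s)=\varphi_0$, (24) gives

$$\hat\varphi(s)=P(s+2\mu_0)\varphi_0+W(s+2\mu_0)\hat y(s).$$

The first term is analytic and does not contribute to (32). Thus $\hat\varphi$ may be replaced by $W\hat y$ in that integral, where $\|W\|\le\mathrm e^{4C_2R}$.

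Let $m_l$ be the supremum over $D_{jl}(R/2)$ of $|\Theta\hat y|$ if the level is observed, and of $\|\Theta\hat\varphi\|$ otherwise. On $\partial\Omega_{jl}$ one has $\operatorname{Re}s\le-R/2$ and $|s-\mathrm i\omega_{jl}|\le2R$. In both cases, the function $\psi_l(t)=\mathrm e^{-\mathrm i\omega_{jl}t}\varphi_{jl}(t)$ therefore satisfies

$$\|\psi_l(t)\|+\|\dot\psi_l(t)\|\le\mathrm e^{CR-Rt/2}m_l,\qquad t\ge0.\tag{33}$$

Apply the mean value inequality on discs of radius $R/4$. It bounds $m_l^2$ by $16/(\pi R^2)$ times the area integral of $|\Theta\hat y|^2$, or of $\|\Theta\hat\varphi\|^2$, over $D_{jl}(3R/4)$. For fixed $j$, these larger squares overlap at most three times. They lie in a vertical strip of width $3R/2$ in the left half-plane. So (29) gives

$$\Big(\sum_lm_l^2\Big)^{1/2}\le CB_j,\qquad B_j=\begin{cases}\|y\|_{L_2(0,\infty)},&j\text{ observed},\\ \|\varphi_0\|,&\text{otherwise}.\end{cases}\tag{34}$$

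*3) Summation within one level:* The number of cells in a level need not be bounded uniformly in $\varepsilon$, so orthogonality has to be used. Let $T\ge1$ and $\varphi^j=\sum_l\varphi_{jl}$. The functions $\mathrm e^{\mathrm i\omega_{jl}t}$, $l\in\mathbb Z$, are orthogonal on $\mathcal I=[T-4\pi/R,T]\subset[T-1,T]$. For $t\in\mathcal I$,

$$\varphi^j(t)=\sum_l\mathrm e^{\mathrm i\omega_{jl}t}\psi_l(T)-\int_t^T\sum_l\mathrm e^{\mathrm i\omega_{jl}t}\dot\psi_l(\tau)\,\mathrm d\tau.$$

As $\|\varphi^j(t)\|$ is nonincreasing, $\|\varphi^j(T)\|$ is at most its root mean square over $\mathcal I$. Minkowski's inequality and the orthogonality yield

$$\|\varphi^j(T)\|\le\Big(\sum_l\|\psi_l(T)\|^2\Big)^{1/2}+\int_{\mathcal I}\Big(\sum_l\|\dot\psi_l(\tau)\|^2\Big)^{1/2}\mathrm d\tau.$$

By (33) and (34), there is a constant $C_3$, independent of $T$, with

$$\|\varphi^j(T)\|\le\mathrm e^{(C_3-T/2)R_j}B_j.\tag{35}$$

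*4) Summation over the levels:* Choose

$$T=2(C_3+4C_2+1).$$

This time depends only on $n$ and $\kappa$. The factor in (35) becomes $\mathrm e^{-4C_2R_j}\mathrm e^{-R_j}$. For a level that is not observed, $\mathrm e^{-4C_2R_j}\le\mathrm e^{-1/\bar\varepsilon}$. Moreover,

$$\sum_j\mathrm e^{-R_j}\le\sum_jR_j^{-1}=\frac3{\mu_0}\le\frac1{2\sqrt\kappa}.$$

Adding the estimates (35) gives

$$\|\varphi(T)\|\le\frac1{2\sqrt\kappa}\Big(\|y\|_{L_2(0,\infty)}+\mathrm e^{-1/\bar\varepsilon}\|\varphi_0\|\Big).$$

By (11), $\|y\|_{L_2(0,\infty)}\le\|y\|_{L_2(0,T)}+\sqrt\kappa\,\|\varphi(T)\|$. The last term is absorbed on the left. This proves (12) and hence Theorem 1. ∎

## V. Closed-Loop Stability

Theorem 1 provides inputs with a uniformly bounded quadratic cost. The optimal input is at least as cheap, and it has the form of a *static state feedback*

$$u(t)=\int_0^1K(\zeta)x(\zeta,t)\,\mathrm d\zeta.\tag{36}$$

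**Theorem 3 (Closed-loop stability).** *Assume A1–A5, and let $T$ and $M$ be as in Theorem 1. Let $\mu\ge0$ satisfy*

$$\bar\varepsilon\,\big(\mu T+\ln(2M)\big)\le1,\tag{37}$$

*which is no restriction for full actuation. Then there is a gain $K\in(L_2(0,1))^{n\times n}$, depending on the plant, on $\varepsilon$ and on $\mu$, such that the closed loop (1), (36) satisfies*

$$\|x(t)\|\le\widetilde M\sqrt{1+\mu}\;\mathrm e^{-\mu(t-T)}\|x_0\|,\qquad t\ge0,\tag{38a}$$

$$\int_0^\infty\mathrm e^{2\mu t}|u(t)|^2\,\mathrm dt\le\widetilde M^2\mathrm e^{2\mu T}\|x_0\|^2\tag{38b}$$

*for all $x_0\in H$. The constant $\widetilde M$ depends only on $n$, $\kappa$ and $b$.*

*Proof:* Apply Theorem 1 successively on the intervals $[jT,(j+1)T]$. By (37), $M\mathrm e^{\mu T}\mathrm e^{-1/\bar\varepsilon}\le\frac12$, so $\mathrm e^{\mu jT}\|x(jT)\|\le2^{-j}\|x_0\|$. With (9a), the resulting input satisfies

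$$\mathcal J=\int_0^\infty\mathrm e^{2\mu t}\big(\|x\|^2+|u|^2\big)\,\mathrm dt\le2(T+1)M^2\mathrm e^{2\mu T}\|x_0\|^2.\tag{39}$$

In the variables $\mathrm e^{\mu t}x$ and $\mathrm e^{\mu t}u$, minimizing $\mathcal J$ is the linear-quadratic problem for the generator $\mathcal A+\mu I$. The adjoint of the input operator is $h\mapsto\Gamma h(1)$.

The following result is used [17, Th. 2.2.1]. Suppose that the semigroup is analytic and that every initial state admits a finite cost. Suppose also that the adjoint input operator is bounded on the domain of a fractional power $\theta<1$ of the shifted adjoint generator. Then the optimal input is a bounded linear state feedback.

Only the last hypothesis remains to be checked. By (7a), $|h(1)|^2\le2\kappa\|\mathcal Gh\|\,\|h\|$ for $h\in D(\mathcal G)$. This moment inequality implies boundedness on $D((-\mathcal G)^\theta)$ for every $\theta>\frac12$.

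Hence the optimal input has the form (36). The feedback adds a lower-order term to the form $a$, so the closed loop is well posed and its solution is the optimal trajectory. This trajectory satisfies (39), which gives (38b). Finally, (8) and $\kappa\le\mu_0$ imply

$$\mathrm e^{2\mu t}\|x(t)\|^2\le\|x_0\|^2+2(\mu+\mu_0)\mathcal J.$$

This gives (38a). ∎

## VI. Example

Consider the counter-current process

$$
\begin{aligned}
\partial_tx_1&=\varepsilon_1\partial_z^2x_1+\partial_zx_1+4x_1+2x_2,\\
\partial_tx_2&=\varepsilon_2\partial_z^2x_2-\partial_zx_2+2x_1+4x_2
\end{aligned}\tag{40}
$$

with the Danckwerts BCs

$$
\begin{aligned}
\partial_zx_1(0,t)&=0,&\qquad\varepsilon_1\partial_zx_1(1,t)+x_1(1,t)&=u_1(t),\\
\varepsilon_2\partial_zx_2(0,t)&=x_2(0,t),&\varepsilon_2\partial_zx_2(1,t)&=u_2(t).
\end{aligned}
$$

Here $\Phi=\operatorname{diag}(1,-1)$, $Q_0=\operatorname{diag}(0,1)$ and $Q_1=\operatorname{diag}(1,0)$. Assumptions A1–A5 hold with $\kappa=2$ and $b=6$, both for $\Gamma=I$ and for $\Gamma=\operatorname{diag}(1,0)$.

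The open loop is unstable for all $\varepsilon\in(0,1]^2$. To see this, let $h_1=\sin(\pi z/2)$ and $h_2=\cos(\pi z/2)$. For $u=0$, integration by parts gives

$$
\begin{aligned}
\tfrac{\mathrm d}{\mathrm dt}\langle x,h\rangle={}&\sum_{k=1}^2\Big(4-\frac{\pi^2\varepsilon_k}4\Big)\int_0^1x_kh_k\,\mathrm dz+\Big(2-\frac\pi2\Big)\int_0^1(x_1h_2+x_2h_1)\,\mathrm dz\\
&+\frac\pi2\big(\varepsilon_1x_1(0,t)+\varepsilon_2x_2(1,t)\big).
\end{aligned}
$$

The system is cooperative, so nonnegative initial states remain nonnegative. For such states, $\langle x(t),h\rangle\ge\mathrm e^t\langle x_0,h\rangle$. The flow therefore does not remove the state, and the dissipation argument of [6], [13] is not available. The Hopf-Cole transformation of [7] has the condition number $\exp\big(\frac1{2\varepsilon_1}+\frac1{2\varepsilon_2}\big)$ for this plant.

Theorem 1 nevertheless gives one time $T$ and one bound $M$ for the null control of (40) on the whole square $(0,1]^2$. This includes the nearly hyperbolic case $\varepsilon_1,\varepsilon_2\ll1$ with any ratio of the scales. It also includes the two cases in which only one scale is small. Moreover, for each decay rate $\mu$, Theorem 3 shows that the inlet input $u_1$ alone suffices if $\varepsilon_2\le1/(\mu T+\ln(2M))$, whatever the value of $\varepsilon_1$.

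## VII. Concluding Remarks

The time $T$ obtained here is not claimed to be optimal, and determining the smallest uniform time for a coupled plant would extend [16]. With unactuated blocks, only the exponentially small remainder (9b) is proved, not exact null controllability. Theorem 3 bounds the state and the input of the closed loop uniformly, but not the norm of the gain $K$. It remains open whether a backstepping design can achieve the same bounds. Further open topics are uniform output feedback and convective couplings of order one between blocks whose small diffusion scales are of different orders.

## Appendix

*Proof of Theorem 2.* In this proof, constants may depend on the plant and on $T$. The estimates (7) and (8) remain valid, since they use only A1–A3.

Suppose that the cost is bounded along a sequence with $\max_k\varepsilon_k\to0$. Fix $s\in\mathbb C$ and $h\in(C_c^1(0,1))^n$, and steer $x_0=h$ to zero by treating its real and imaginary parts separately. By (8), $\|x\|_{L_2(0,T;V)}\le C\|h\|$. Put

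$$\mathcal L_sh=(\Phi h)'-A^\top h+sh.$$

From (4) and (5),

$$|a(x,h)+\langle x,sh\rangle|\le\big(\|\mathcal L_sh\|+2b\|h\|_{L_1}+o(1)\big)\|x\|_V,$$

where $o(1)\to0$ along the sequence for fixed $h$. For the term with $\Psi_1$, this follows from

$$|\langle E^{1/2}x',\Psi_1^\top h\rangle|\le\|x\|_V\big(\|\Psi_1^\top h-\eta\|+\|E^{1/2}\eta'\|\big),\qquad\eta\in(C_c^\infty(0,1))^n,$$

and the density of such $\eta$ in $H$. Integrate $\frac{\mathrm d}{\mathrm dt}\big(\mathrm e^{-\bar st}\langle x,h\rangle\big)$ over $[0,T]$ and pass to the limit. This gives a constant $C_s$, independent of $h$, with

$$\|h\|\le C_s\big(\|\mathcal L_sh\|+\|h\|_{L_1}\big).\tag{41}$$

It remains to violate (41). Let $v\in\ker\Phi(z_0)$ be a unit eigenvector of the orthogonal compression of $A(z_0)^\top-\frac12\Phi'(z_0)$ to $\ker\Phi(z_0)$, and let $s$ be its eigenvalue. As $\Phi(z_0)$ is symmetric, its range is the orthogonal complement of its kernel. So there is a vector $v_1$ with

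$$\big(A(z_0)^\top-\tfrac12\Phi'(z_0)-sI\big)v=\Phi(z_0)v_1.\tag{42}$$

Let $\xi=z-z_0$, and choose a real $\chi\in C_c^\infty(1,2)$ with $\int\chi^2=1$. On one side of $z_0$ that meets $(0,1)$, define

$$\eta_m(z)=(m|\xi|)^{-1/2}\chi\big(-m^{-1}\ln|\xi|\big),$$

and set $\eta_m=0$ on the other side. For large $m$, this function belongs to $C_c^\infty(0,1)$. It has unit $L_2$-norm and is supported in $|\xi|\le\mathrm e^{-m}$. Moreover, $\xi\eta_m'+\frac12\eta_m\to0$ in $L_2$.

Take $h_m=(v+2\xi v_1)\eta_m$. Then $\|h_m\|\to1$ and $\|h_m\|_{L_1}\to0$. The function $\theta(z)=\Phi(z)(v+2\xi v_1)$ is continuously differentiable with $\theta(z_0)=0$. Hence, in $L_2$,

$$(\Phi h_m)'=\theta'\eta_m+\frac\theta\xi\,\xi\eta_m'=\tfrac12\theta'(z_0)\eta_m+o(1).$$

Since $\frac12\theta'(z_0)=\frac12\Phi'(z_0)v+\Phi(z_0)v_1$, the continuity of $A$ and (42) give $\|\mathcal L_sh_m\|\to0$. This contradicts (41). ∎
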